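# One Epoch with Visible Iterates Cannot Attain the Optimal Privacy–Utility Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertan and van Dijk showed that one epoch of DP-SGD with $M$ updates needs a noise multiplier of at least $1/\sqrt{2\ln M}$, or else an adversary who sees the updates gains a constant advantage. Their bound concerns one algorithm, and its effect on accuracy is established by experiment. We prove a limitation on the risk itself, for every algorithm that evaluates one gradient per record at iterates visible to the adversary.

With $N$ records in dimension $d$, the optimal cost of $\mu$-Gaussian differential privacy is $\rho=\sqrt d/(\mu N)$. For $d\ge N\ln^3d$ and $1/N\le\rho\le1/\ln^2 d$, every such algorithm that reads the records in a known order satisfies

$$
\text{the iterates are not }\mu\text{-GDP}\qquad\text{or}\qquad \text{worst-case excess risk}=\Omega\big(\rho\,\ln^{1/4}(1/\rho)\big).
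$$

The algorithm may keep any secret state, use any noise, and update nonlinearly. The hard losses are smooth and convex, so the logarithm disappears if the iterates are hidden or if many epochs are allowed. A complementary construction shows that the extra factor is at most polylogarithmic in $N$.

## 1 Introduction

DP-SGD [2] protects training records by clipping their gradients and adding noise. Its usual analysis lets the adversary observe every intermediate model. Ertan and van Dijk [1] examined what this costs over a single epoch. They measured leakage by the *separation* $\kappa$, the largest distance from the $f$-DP trade-off curve to the random-guessing line, and proved that $\kappa$ and the noise multiplier cannot both be small. They attributed the obstacle to the adversarial model, and asked whether different clipping, aggregation, or training schedules could change the picture [1, Section 8].

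A bound on the noise multiplier cannot settle this question. A mechanism may cancel earlier noise, or reuse old gradients from a secret memory. It may also let later gradients push the noise out of the directions where it does harm. To blame the model rather than the algorithm, one needs a lower bound on risk that survives all of these.

We first recall the benchmark. For $C$-Lipschitz convex losses with a minimizer of norm at most $D$, the optimal excess population risk under $\mu$-Gaussian differential privacy ($\mu$-GDP) has order

$$
CD\Big(\frac1{\sqrt N}+\rho\Big),\qquad \rho:=\frac{\sqrt d}{\mu N}. \tag{1}
$$

This is the Gaussian form of the rate in [4, 5]. For $\mu\le1$, the separation of the $\mu$-GDP curve is of order $\mu$.

We show that no one-epoch mechanism with visible iterates attains (1). For example, take $\mu=1$, $d=\lceil N^{3/2}\rceil$, and smooth losses. Risk $O(N^{-1/4})$ is achievable in one epoch with hidden iterates, and in many epochs with visible iterates. In one epoch with visible iterates, the risk is $\Omega(N^{-1/4}\ln^{1/4}N)$.

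The hard loss has two parts. A *chain* of hidden vectors must be learned in sequence, which forces the mechanism to publish new information at every time scale. Privacy requires noise to cover that information. A *wall* penalizes the noise in many hidden subspaces, with a different strength for each time scale. We prove that the mechanism can steer only a limited number of directions away from each subspace.

Our contributions are the following.

- We prove the first lower bound, to our knowledge, that exceeds (1) for arbitrary one-epoch mechanisms on convex losses (Theorem 6.1).
- We show that both assumptions of [1], a single epoch and visible iterates, are needed for this limitation (Corollary 6.2).
- We bound how much noise any private mechanism can remove through gradient feedback (Lemma 6.4). This is the main technical step.

**Organization.** Section 2 covers related work, and Sections 3 and 4 define the mechanisms and the adversary. Section 5 builds the hard instance. Section 6 proves the lower bound. Sections 7 and 8 discuss its scope, and Appendix A gives the complementary upper bound.

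## 2 Related Work

Work following [1] gives tight trade-off functions for random allocation [7] and compares sampling schemes [8]. It describes the privacy of a given noise-adding mechanism, and does not bound the risk of all mechanisms.

Feldman, Koren, and Talwar [6] attain (1) in one pass for smooth losses by keeping the intermediate iterates secret. DP-FTRL [9] protects all iterates with correlated noise, with a weaker risk guarantee. Choquette-Choo, Ganesh, and Thakurta [10] reach the optimal rate up to logarithms in a single epoch on smooth losses. They use gradient differences, so each record is evaluated twice.

The closest lower bound is due to Menart and Nikolov [11]. For nonsmooth losses in high dimension, they show that accuracy $a$ requires $\Omega(\min\{\sqrt d/a^2,\ d/\log(1/a)\})$ gradients if the optimizer receives only a separately privatized message about each mini-batch. That model excludes mechanisms that retain raw gradients across rounds. Their bound for general private optimizers, $\widetilde\Omega(\sqrt d/a+\min\{a^{-2},N\})$, is consistent with attaining (1) in one epoch.

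Logarithmic lower bounds are also known for continual counting [12, 13]. They require accurate estimates of the prefix sums. An optimizer need not produce such estimates, and here only its final model is evaluated.

We borrow several ideas. The chain is Nemirovski's [14], walls appear in Bubeck et al. [15], and a wall on one hidden subspace appears in [11]. Lemma 6.3 is a pointwise form of the fingerprinting, or score, identity [16, 17]. Lemma 5.2 uses the mutual-information method of Russo and Zou [18]. The new ingredients are the multiscale wall, Lemma 6.4, and the singular-value argument that combines them.

## 3 Preliminaries

A record $\xi$ specifies a loss $\ell(\cdot;\xi):\mathbb R^d\to\mathbb R$. The record is *admissible* if its loss is convex and $C$-Lipschitz, with a $(C/D)$-Lipschitz gradient. An *admissible population* is a distribution over admissible records whose risk $F(w)=\mathbb E\,\ell(w;\xi)$ has a minimizer of norm at most $D$. The dataset consists of $N$ independent records. We write $[g]_C$ for $g$ clipped to norm $C$.

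**Definition 3.1 (One-epoch mechanism).** The mechanism draws a secret random seed. For $t=1,\dots,N+1$, it computes $w_t\in\mathbb R^d$ as an arbitrary measurable function of the seed and $g_1,\dots,g_{t-1}$, where

$$g_t=[\nabla\ell(w_t;\xi_t)]_C .$$

Its *transcript* is $(w_1,\dots,w_{N+1})$, and its output is $w_{N+1}$.

Repeating an iterate gives a mini-batch, and ignoring gradients gives a partial epoch. Clipping at $C$ is inactive on admissible records, so the mechanism may apply any clipping rule of its own. The definition includes DP-SGD, matrix mechanisms, momentum, adaptive step sizes, and sparsification.

We use Carleman's inequality [19, Theorem 334]: for $a_1,\dots,a_n\ge0$,

$$
\sum_{m=1}^n(a_1\cdots a_m)^{1/m}\le e\sum_{i=1}^na_i. \tag{2}
$$

The notation $\lesssim$ hides absolute constants only.

## 4 Adversarial Model

As in [1], we use zero-out adjacency, in which one record is replaced by a ghost record with zero gradient.

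**Assumption 4.1 (Visible iterates).** The adversary observes the transcript and knows the other records and the order in which records are read.

The worst-case adversary of [1, Assumption 4.2] is given, for each batch, the sum of the other records' gradients. When those gradients are known and linearly independent, these sums identify the batches. We therefore treat the order as known.

Let $P$ be the law of the transcript on an admissible dataset, and let $P_\perp$ be its law after one record is zeroed out. If the transcript is $\mu$-GDP, this pair is a post-processing of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ [3]. Hence

$$
\mathrm{KL}(P\,\|\,P_\perp)\le\mu^2/2\quad\text{for every such pair.} \tag{3}
$$

We use privacy only through (3). The result therefore also covers $(\mu^2/2)$-zero-concentrated DP.

**Remark.** A bound on separation alone cannot force the risk to grow with $d$. Secretly keep each gradient with probability $p$, and run noiseless SGD. The separation is at most $p/\sqrt2$, while the excess risk is $O(CD/\sqrt{pN})$.

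## 5 Hard Instance and Information Characterization

### 5.1 Parameters

By rescaling, take $C=3$ and $D=2$. In the proof of the lower bound, $d$ exceeds a sufficiently large absolute constant and

$$
N\ln^3d\le d,\qquad 1/N\le\rho\le1/\ln^2d. \tag{4}
$$

Let $L=\lfloor\frac1{24}\log_2(1/\rho)\rfloor$, which tends to infinity with $d$. Fix $h\in[1,L]$. It will be the factor by which the risk exceeds $\rho$, and no hidden constant depends on it. Set

$$
K=4^L,\qquad \alpha=K^{-1/2},\qquad \gamma=\frac{\alpha}{10K},\qquad \beta=K^2\ln d,\qquad \eta=h\rho\sqrt K .
$$

From (4) and $N\mu^2=d/(N\rho^2)$ we obtain

$$
K^{12}\le N,\qquad 1/N\le\eta\le K^{-11},\qquad K^2\le N\mu^2. \tag{5}
$$

### 5.2 The Chain and the Wall

Split $\mathbb R^d$ into orthogonal subspaces $V_0,V_1,\dots,V_L$, with projectors $P_0,\dots,P_L$. Each $V_j$ with $j\ge1$ has dimension $r=\lfloor d/(2L)\rfloor$, so $\dim V_0\ge d/2$. Put

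$$\theta_j=2^j\alpha\le1,\qquad \Theta=\sum_{j=1}^L\theta_jP_j .$$

Draw $u_1,\dots,u_K$ independently from $\mathcal N(0,P_0/d)$. Define the convex functions

$$
c_k(x)=\langle u_k,x\rangle-k\gamma\quad(1\le k\le K),
$$

$$
c_{\rm wall}(x)=\sqrt{\alpha^2+\|\Theta x\|^2}-2\alpha,\qquad c_{\rm rad}(x)=2\sqrt{1+\|x\|^2}-4 .
$$

With $i$ ranging over these $K+2$ pieces, let

$$
f(x)=\frac1\beta\ln\sum_ie^{\beta c_i(x)},\qquad p_i(x)=e^{\beta(c_i(x)-f(x))}.
$$

Then $f$ is convex, $\sum_ip_i=1$, and $\nabla f=\sum_ip_i\nabla c_i$.

The radial piece makes distant queries uninformative. If all $\|u_k\|\le3/2$, then for $i\ne{\rm rad}$,

$$
p_i(x)\le \min\{1,e^{-\beta(\|x\|/2-4)}\},\qquad\text{and so}\qquad p_i(x)(1+\|x\|)^2\lesssim1. \tag{6}
$$

Call $u=(u_k)$ *regular* if its Gram matrix is entrywise within $1/(10K)$ of $(\dim V_0/d)\,I$. By Chebyshev's inequality, this fails with probability $O(K^4/d)=o(1)$. Let $V_*$ be the orthogonal complement of $\operatorname{span}(u)$ in $V_0$, with projector $P_*$.

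**Lemma 5.1.** *If $u$ is regular, then $\|\nabla f\|\le2$ and $\|\nabla^2f\|\le6\beta$. Moreover, $\min f\le-0.3\alpha$, and the minimum is attained at a point of norm at most $2$.*

*Proof.* Each piece has gradient norm at most $2$ and Hessian norm at most $\max\{2,1/\alpha\}$. The Hessian of $f$ is $\sum_ip_i\nabla^2c_i$ plus $\beta$ times the covariance of the $\nabla c_i$ under $p$. This gives the first two bounds.

At $x=-\alpha\sum_ku_k$ we have $\|x\|^2\le1.1$, $\Theta x=0$, and $\langle u_k,x\rangle\le-0.4\alpha$. Thus $f(x)\le-0.4\alpha+\ln(K+2)/\beta\le-0.3\alpha$. Finally, $f\ge c_{\rm rad}>0$ outside the ball of radius $2$. ∎

Draw a Haar-distributed orthogonal matrix $O$. Given $(O,u)$, a record is generated by drawing $z\sim\mathcal N(0,I/d)$ and setting

$$
\ell(w;\xi)=\eta f(Ow)+\mathbf 1\{\|z\|\le2\}\,\langle z,Ow\rangle .
$$

By symmetry of $z$, the risk is $F(w)=\eta f(Ow)$. For regular $u$ the population is admissible, since $2\eta+2\le3$ and $6\eta\beta\le6\rho^{3/4}\ln d\le1$.

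We analyze the *Gaussian experiment*, in which the indicator is dropped. Write $x_t=Ow_t$. The mechanism then receives $[\hat g_t]_C$, where

$$
\hat g_t=O^\top y_t,\qquad y_t=\eta\nabla f(x_t)+z_t .
$$

The Gaussian and real experiments coincide if all $\|z_t\|\le2$. This fails with probability at most $Ne^{-d/2}$. Unless stated otherwise, probabilities refer to the Gaussian experiment. Note that $z_t$ is independent of $(O,u,x_1,\dots,x_t,z_1,\dots,z_{t-1})$.

### 5.3 Application of the Privacy Constraint

Let $\mathbf z=(z_1,\dots,z_N)\in\mathbb R^{dN}$.

**Lemma 5.2.** *Assume (3), and fix a regular $u$. Let $\mathcal A$ be a linear map on $\mathbb R^{dN}$, determined by $O$ and the transcript, with operator norm at most $1$ and rank at most $K^2$. Then*

$$\mathbb E\|\mathcal A\mathbf z\|^2\le\frac5{N\rho^2}.$$

*Proof.* Let $\bar T$ be the real transcript and $\bar{\mathcal A}$ the map it determines. The chain rule and independence of the records give

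$$
I(\mathbf z;\bar T\mid O)\le\sum_tI(z_t;\bar T\mid \mathbf z_{-t},O)\le N\mu^2/2 .
$$

The last step bounds each term by the expected divergence from the transcript law with record $t$ zeroed out.

If $\mathbf z$ were independent of $(O,\bar T)$, the expectation of $\exp(d\|\bar{\mathcal A}\mathbf z\|^2/4)$ would be at most $2^{K^2/2}$. The Donsker–Varadhan inequality therefore gives $\mathbb E\|\bar{\mathcal A}\mathbf z\|^2\le(2N\mu^2+2K^2)/d$.

By Cauchy–Schwarz, the event on which the experiments differ adds at most $(3N^3e^{-d/2})^{1/2}\le1/d$. Now use (5) and $N\mu^2/d=1/(N\rho^2)$. ∎

## 6 Limitations of One-Epoch Privacy–Utility Trade-offs

**Theorem 6.1 (Risk lower bound for all one-epoch mechanisms).** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $N$ and $\mu$ satisfy (4). For every one-epoch mechanism satisfying (3), and in particular for every one with a $\mu$-GDP transcript, there is an admissible population on which*

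$$
\boxed{\;F(w_{N+1})-\min F\;\ge\;c\,CD\,\frac{\sqrt d}{\mu N}\left(\ln\frac{\mu N}{\sqrt d}\right)^{1/4}\;}
$$

*with probability at least $3/4$.*

**Corollary 6.2 (Both assumptions are needed).** *Suppose also that $\rho\ge N^{-1/2}$. The best worst-case expected excess risk drops by a factor $\Omega(\ln^{1/4}(1/\rho))$ if (3) is required of the output alone. The same holds if many epochs are allowed.*

*Proof.* It suffices to attain (1) in each relaxed model. Phased SGD [6] uses one gradient per record and attains (1) on admissible populations. Its output has Rényi divergence at most $a\mu^2/2$ at every order $a\ge1$.

For many epochs, run $N$ steps of projected full-batch gradient descent. Add $\mathcal N(0,C^2I/(\mu^2N))$ to each average gradient, so that the transcript is $\mu$-GDP by composition [3]. With step size $s\le2D/C$, the standard convergence and stability bounds [5] give the averaged iterate excess risk $O(D^2/(sN)+sC^2(1+N\rho^2))$. Optimizing $s$ gives (1). ∎

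The proof of Theorem 6.1 is in Section 6.3. It rests on one lemma about the chain and one about the wall.

### 6.1 Progress Requires Correlation with the Records

Let $\tau_k$ be the first $t\le N+1$ such that $\max_ic_i(x_t)\le-(k-\frac12)\gamma$, with $\tau_k=\infty$ if there is none. These times are nondecreasing in $k$. Define

$$
Z_k^{(n)}=\eta\sum_{s\le n}p_k(x_s)\,z_s,\qquad Z_k=Z_k^{(N)} .
$$

**Lemma 6.3.** *With probability $1-o(1)$, the tuple $u$ is regular, all $\|z_t\|\le2$, and the following hold for every $k$ and every $t\le N+1$ with $\|x_t\|\le10$:*

1. $|\langle u_k,x_t\rangle-\langle Z_k,P_*x_t\rangle|\lesssim K^{-3}$.
2. *If $t\le\tau_k$, then $|\langle u_k,x_t\rangle|\lesssim K^{-3}$.*

*Proof.* **Step 1: Shifting a hidden vector.** Fix $k$, $t$, and $n\in\{t-1,N\}$. Given $O$ and the seed, the density of $(u,y_1,\dots,y_n)$ is proportional to $e^{-d\mathcal E/2}$, where

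$$
\mathcal E=\sum_l\|u_l\|^2+\sum_{s\le n}\|y_s-\eta\nabla f(x_s)\|^2 .
$$

Let $\iota=K^3\ln d/d$ and $a=\pm\iota\,\mathbf 1\{\|x_t\|\le10\}P_0x_t$. The vector $a\in V_0$ and the points $x_1,\dots,x_n$ are functions of $y_1,\dots,y_n$.

Let $\Delta$ be the change in $\mathcal E$ when $u_k$ is replaced by $u_k+a$ with the $y_s$ fixed. Translation invariance in $u_k$ gives $\mathbb E\,e^{-d\Delta/2}=1$. Thus $\Delta\ge-8\ln d/d$, except with probability $d^{-4}$. By a union bound, this holds for all $k,t,n$ and both signs with probability $1-o(1)$.

**Step 2: Expanding $\Delta$.** Suppose $u$ is regular and all $\|z_s\|\le2$. The derivative of $\nabla f(x)$ with respect to $u_k$, in direction $a$, is

$$
p_k(x)\big[a+\beta\langle a,x\rangle(u_k-\nabla f(x))\big].
$$

The bound (6) applies along the segment from $u_k$ to $u_k+a$. On that segment the first derivative is therefore $O(\beta\|a\|)$ and the second is $O(\beta^2\|a\|^2)$, uniformly in $x$. Since $\eta N\ge1$ and $\eta\le1$, Taylor's theorem gives

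$$
\Delta=2\langle u_k-Z_k^{(n)}-R_k^{(n)},a\rangle+O(\eta N\beta^2\iota^2),
$$

where

$$
R_k^{(n)}=\eta\beta\sum_{s\le n}p_k(x_s)\langle z_s,u_k-\nabla f(x_s)\rangle\,x_s .
$$

For fixed regular $u$, this is a martingale in $n$. By (6), $\mathbb E\|R_k^{(N)}\|^2\lesssim\eta^2\beta^2N/d\le K^{-18}$. Doob's inequality shows that all $\|R_k^{(n)}\|\le K^{-3}$ with probability $1-o(1)$. Using both signs of $a$, we obtain for $\|x_t\|\le10$ that

$$
|\langle u_k,x_t\rangle-\langle Z_k^{(n)},P_0x_t\rangle|\lesssim K^{-3}+\frac{\ln d}{d\iota}+\eta N\beta^2\iota\lesssim K^{-3}. \tag{7}
$$

Here the last term is at most $\eta K^7$, by (4).

**Step 3: The two conclusions.** The projector $P_0-P_*$ has rank $K$. Orthogonality of martingale increments gives $\mathbb E\|(P_0-P_*)Z_k\|^2\le\eta^2NK/d\le K^{-21}$. With probability $1-o(1)$ all these norms are at most $K^{-3}$. Then (7) with $n=N$ gives part 1.

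For part 2, use induction on $t\le\tau_k$. Take $s<t$.

- If $\|x_s\|\le10$, the induction hypothesis gives $c_k(x_s)\le-(k-\frac14)\gamma$. Some piece exceeds $-(k-\frac12)\gamma$, because $s<\tau_k$. Hence $p_k(x_s)\le e^{-\beta\gamma/4}\le d^{-2}$.
- If $\|x_s\|>10$, the same bound follows from (6).

Thus $\|Z_k^{(t-1)}\|\le2/d$. Now (7) with $n=t-1$ completes the induction, with a constant that does not depend on $t$. ∎

### 6.2 Few Directions Can Avoid the Wall

For $1\le j\le L$, let the columns of $Q_j$ be an orthonormal basis of

$$\operatorname{span}\{(P_j+P_*)x_t:\ t\le N+1\},$$

and put $A_j=Q_j^\top P_jQ_j$. A direction chosen without knowledge of $O$ typically has a fraction of order $r/d$ of its squared norm in $V_j$. Let $m_j$ count the eigenvalues of $A_j$ that are at most

$$\zeta:=\frac r{4d}\in\Big[\frac1{16L},\frac1{8L}\Big].$$

So $m_j$ is the number of directions that the mechanism has steered away from $V_j$.

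**Lemma 6.4.** *Assume (3). For every fixed regular $u$,*

$$\mathbb E\sum_{j=1}^L2^{-j}m_j\lesssim Lh .$$

*Proof.* We integrate by parts over the rotations that mix $V_j$ with $V_*$. Let

$$
q=\lceil2\log_2d\rceil,\qquad \psi(\lambda)=\frac1{1+(\lambda/\zeta)^q},\qquad T_j=\operatorname{tr}\psi(A_j).
$$

Since $\psi\ge1/2$ on $[0,\zeta]$, we have $m_j\le2T_j$. Our test function is

$$
\Gamma_j=P_jQ_j\,\psi(A_j)\,Q_j^\top P_* ,
$$

which does not depend on the choice of basis.

**Step 1: Norm bounds.** Since $Q_j^\top P_*Q_j=I-A_j$, the nonzero singular values of $\Gamma_j$ have the form $\sqrt{\lambda(1-\lambda)}\,\psi(\lambda)$, with $\lambda$ an eigenvalue of $A_j$. Write $(P_j+P_*)x_t=Q_jv$. Then

$$
\|\Gamma_jx_t\|^2=v^\top A_j\psi(A_j)^2(I-A_j)^2v\le v^\top A_jv=\|P_jx_t\|^2 .
$$

Consequently,

$$
\|\Gamma_j\|\le\sqrt\zeta,\qquad \|\Gamma_j\|_F^2\le T_j,\qquad \|\Gamma_jx_t\|\le\|P_jx_t\|. \tag{8}
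$$

**Step 2: Integration by parts.** Fix $j$. Choose orthonormal bases $(e_a)$ of $V_j$ and $(e_b)$ of $V_*$, and let $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$. Let $\partial_{ab}$ denote the derivative at $\varepsilon=0$ along $O\mapsto e^{\varepsilon\Omega_{ab}}O$. The seed and the $\hat g_t$, and hence the $w_t$, are held fixed.

Given the seed, the joint density of $(O,\hat g)$ with respect to Haar and Lebesgue measure is

$$
\pi\;\propto\;\exp\Big(-\frac d2\sum_t\|O\hat g_t-\eta\nabla f(Ow_t)\|^2\Big).
$$

Using $\langle z_t,\Omega_{ab}z_t\rangle=0$, we get

$$
\partial_{ab}\ln\pi=d\eta\sum_t\big\langle z_t,\ \nabla^2f(x_t)\Omega_{ab}x_t-\Omega_{ab}\nabla f(x_t)\big\rangle .
$$

The second argument of this inner product is the gradient at $x_t$ of $x\mapsto\langle\nabla f(x),\Omega_{ab}x\rangle$. The rotation leaves the chain pieces and the radial piece unchanged. Therefore

$$
\langle\nabla f(x),\Omega_{ab}x\rangle=\theta_j^2\,\varphi(x)\langle e_a,x\rangle\langle e_b,x\rangle,\qquad \varphi(x):=\frac{p_{\rm wall}(x)}{\sqrt{\alpha^2+\|\Theta x\|^2}} .
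$$

By invariance of Haar measure, $\partial_{ab}(\pi\cdot e_a^\top\Gamma_je_b)$ integrates to zero over $O$. We may also integrate over $\hat g$ and the seed. Indeed, $\Gamma_j$ and its derivative are bounded, and (6) bounds $|\partial_{ab}\ln\pi|$ by a deterministic multiple of $\sum_t\|z_t\|$.

Write $\operatorname{div}_j=\sum_{a,b}\partial_{ab}(e_a^\top\Gamma_je_b)$. Summing over $a$ and $b$ gives

$$
\mathbb E\operatorname{div}_j=-d\eta\theta_j^2\;\mathbb E\Big[\sum_t\varphi(x_t)\langle z_t,(\Gamma_j+\Gamma_j^\top)x_t\rangle+\langle\Gamma_j,\Xi\rangle_F\Big], \tag{9}
$$

where $\Xi=\sum_t\langle z_t,\nabla\varphi(x_t)\rangle\,x_tx_t^\top$.

**Step 3: The divergence dominates $T_j$.** The rotation commutes with $P_j+P_*$, so we may let it act by $Q_j\mapsto e^{\varepsilon\Omega_{ab}}Q_j$. With $\mathbf a=Q_j^\top e_a$ and $\mathbf b=Q_j^\top e_b$, this gives

$$
\partial_{ab}\mathbf a=\mathbf b,\qquad \partial_{ab}\mathbf b=-\mathbf a,\qquad \partial_{ab}A_j=\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top .
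$$

Also, $e_a^\top\Gamma_je_b=\mathbf a^\top\psi(A_j)\mathbf b$, $\ \sum_a\mathbf a\mathbf a^\top=A_j$, and $\sum_b\mathbf b\mathbf b^\top=I-A_j$.

Choose the basis so that $A_j=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $n\le N+1$. The derivative of $\psi(A_j)$ is the entrywise product of $\partial_{ab}A_j$ with the divided differences $\psi[\lambda_i,\lambda_{i'}]$ [20, Theorem V.3.3]. Hence

$$
\operatorname{div}_j=\sum_i\psi(\lambda_i)\big[r-(r+\dim V_*)\lambda_i\big]+\sum_{i,i'}(1+\mathbf 1\{i=i'\})\,\psi[\lambda_i,\lambda_{i'}]\,\lambda_i(1-\lambda_{i'}).
$$

In the first sum, the bracket is at least $r/2$ when $\lambda_i\le2\zeta$. Otherwise $\psi(\lambda_i)\le d^{-2}$ and the bracket is at least $-d$. The first sum is therefore at least $rT_j/2-2$.

For $0\le\lambda<\lambda'$ we have $\psi(\lambda')/\psi(\lambda)\ge(\lambda/\lambda')^q$. Thus

$$
\lambda'\,|\psi[\lambda,\lambda']|\le\psi(\lambda)\,\frac{1-(\lambda/\lambda')^q}{1-\lambda/\lambda'}\le q\,\psi(\lambda),
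$$

and the outer inequality extends to $\lambda=\lambda'$ by continuity. So the second sum is at least $-(2n+1)qT_j$. By (4) and $L\le\log_2d$, we have $(2n+1)q\le r/4$. We conclude that

$$
\operatorname{div}_j\ge rT_j/4-2. \tag{10}
$$

**Step 4: Summing over scales.** Divide (9) by $\theta_j$ and sum over $j$. Let $\mathcal T=\sum_jT_j/\theta_j$. The first term inside the expectation becomes $\sum_t\langle z_t,v_t\rangle$, where

$$
v_t=\varphi(x_t)\sum_j\theta_j(\Gamma_j+\Gamma_j^\top)x_t .
$$

The vectors $\Gamma_jx_t$ lie in orthogonal subspaces, and $\Gamma_j^\top=\Gamma_j^\top P_j$. So (8) and Cauchy–Schwarz give

$$
\|v_t\|\le\varphi(x_t)\,(1+\sqrt{L\zeta})\,\|\Theta x_t\|\le2 .
$$

The $v_t$ are determined by $O$ and the transcript. Apply Lemma 5.2 to the rank-one map $\mathbf z\mapsto\sum_t\langle z_t,v_t\rangle/(2\sqrt N)$. It gives $\mathbb E|\sum_t\langle z_t,v_t\rangle|\lesssim1/\rho$.

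For the other term, $\|\nabla\varphi\|\lesssim p_{\rm wall}\,\beta/\alpha$. The matrix $\Xi$ is a sum of martingale differences, so (6) gives $\mathbb E\|\Xi\|_F^2\lesssim\beta^2N/(\alpha^2d)\le K^5$. By (8) and orthogonality, $\|\sum_j\theta_j\Gamma_j\|_F^2\le\mathcal T$.

Combine these estimates with (10), using $d/r\le4L$ and $\sum_j\theta_j^{-1}\le\sqrt K\le r$:

$$
\mathbb E\,\mathcal T\lesssim1+\frac{L\eta}{\rho}+L\eta K^{5/2}\sqrt{\mathbb E\,\mathcal T}.
$$

Since $\mathcal T$ is bounded and $L\eta K^{5/2}\le1$, it follows that $\mathbb E\,\mathcal T\lesssim L\eta/\rho=Lh/\alpha$. Finally, $\sum_j2^{-j}m_j\le2\alpha\mathcal T$. ∎

### 6.3 Risk Lower Bound

*Proof of Theorem 6.1.* Let $\Pi$ project onto the span of the vectors $P_*x_{\tau_k}$ with $\tau_k<\infty$. Put $N_k=\sum_{s\le N}p_k(x_s)$, so that $\sum_kN_k\le N$. Consider the map

$$
\mathcal A\mathbf z=\Big(N_k^{-1/2}\,\Pi\sum_sp_k(x_s)z_s\Big)_{k\le K}.
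$$

Its rank is at most $K^2$. By Cauchy–Schwarz, $\|\mathcal A\mathbf z\|^2\le\sum_{k,s}p_k(x_s)\|z_s\|^2\le\|\mathbf z\|^2$, and $\sum_k\|\Pi Z_k\|\le\eta\sqrt N\|\mathcal A\mathbf z\|$.

Apply Markov's inequality to Lemmas 5.2 and 6.4. With probability at least $3/4$, the conclusions of Lemma 6.3 hold together with

$$
\sum_k\|\Pi Z_k\|\lesssim h\sqrt K,\qquad \sum_j2^{-j}m_j\lesssim Lh. \tag{11}
$$

Work on this event, and suppose that $f(x_{N+1})\le\min f+0.2\alpha$. We show that this forces $h\gtrsim L^{1/4}$.

By Lemma 5.1, $f(x_{N+1})\le-K\gamma$. So every $\tau_k$ is finite, and its definition gives

$$
\|x_{\tau_k}\|\le2,\qquad \|\Theta x_{\tau_k}\|\le2\alpha,\qquad \langle u_l,x_{\tau_k}\rangle\le-\tfrac12(k-l)\gamma\quad(l<k). \tag{12}
$$

**Step 1: A factorization.** Let $k_1<\dots<k_{K/2}$ be the indices with the $K/2$ smallest values of $\|\Pi Z_k\|$. Let $B$ have columns $\alpha P_*x_{\tau_{k_i}}$, and let $Y$ have columns $\Pi Z_{k_i}$. By (11), each column of $Y$ has norm $O(h/\sqrt K)$. Thus $\|Y\|_F\lesssim h$, and (12) gives $\|B\|_F^2\le2$.

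Define the strictly lower triangular matrix

$$
X_{ii'}=\alpha\,\langle x_{\tau_{k_i}},u_{k_{i'}}\rangle\,\mathbf 1\{i'<i\}.
$$

By (12), $X_{ii'}\le-(i-i')/(20K^2)$ below the diagonal. The two parts of Lemma 6.3 show that $E:=X-B^\top Y$ has entries $O(K^{-3})$. So $\|E\|_F\le1/K$, and

$$
X=\tilde B^\top\tilde Y,\qquad \tilde B=\begin{pmatrix}B\\ K^{-1}I\end{pmatrix},\qquad \tilde Y=\begin{pmatrix}Y\\ KE\end{pmatrix}.
$$

Write $b_i$, $\tilde b_i$, and $\tilde y_i$ for the singular values of $B$, $\tilde B$, and $\tilde Y$, in decreasing order. Then

$$
\tilde b_i\le b_i+1/K,\qquad \sum_i\tilde y_i^2\lesssim h^2. \tag{13}
$$

**Step 2: The chain constrains every scale.** Fix $m\le\sqrt K$, and let $g=\lfloor K/(2m)\rfloor$. Let the columns of $S$ be the normalized indicators of the first $m$ consecutive blocks of $g$ indices. The matrix $S^\top XS$ is lower triangular. Its diagonal entries have absolute value at least

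$$
\frac1{20K^2g}\sum_{1\le i'<i\le g}(i-i')=\frac{g^2-1}{120K^2}\gtrsim\frac1{m^2}.
$$

On the other hand, $S$ has orthonormal columns, so $|\det((\tilde BS)^\top\tilde YS)|\le\prod_{i\le m}\tilde b_i\tilde y_i$. Hence $\big(\prod_{i\le m}\tilde b_i\tilde y_i\big)^{1/(2m)}\gtrsim1/m$. Sum over $m\le\sqrt K=2^L$ and apply (2):

$$
L\lesssim\sum_{i\le\sqrt K}(\tilde b_i\tilde y_i)^{1/2}. \tag{14}
$$

**Step 3: The wall bounds the singular values of $B$.** Fix $j$. Consider a linear combination $x$ of the points $x_{\tau_{k_i}}$, and write $(P_j+P_*)x=Q_jv$. Outside $m_j$ linear constraints on the coefficients, nothing more is required to make $v$ orthogonal to the eigenvectors of $A_j$ with eigenvalue at most $\zeta$. So on a subspace of coefficients of codimension at most $m_j$,

$$\|P_*x\|^2\le\|v\|^2\le\zeta^{-1}\|P_jx\|^2 .$$

The Eckart–Young theorem gives $\sum_{i>m_j}b_i^2\le16L\alpha^2\sum_k\|P_jx_{\tau_k}\|^2$. Multiply by $4^j$, sum over $j$, and use (12):

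$$
\sum_j4^j\sum_{i>m_j}b_i^2\le16L\sum_k\|\Theta x_{\tau_k}\|^2\le64L .
$$

The terms with $i\le m_j$ are controlled by (11). Together these give

$$
\sum_i\sum_{j=1}^L\min\{2^{-j}/h,\ 4^jb_i^2\}\lesssim L. \tag{15}
$$

Put $\omega_i=(hb_i^2)^{1/3}$, and split the indices $i\le\sqrt K$ into three classes.

- If $2^{-L}\le\omega_i\le1$, choose $j\in\{1,\dots,L\}$ with $2^{-j}\le\omega_i\le2^{1-j}$. The corresponding minimum in (15) is at least $\omega_i/(2h)$. These $\omega_i$ sum to $O(Lh)$.
- If $\omega_i>1$, then $\omega_i\le hb_i^2$. These sum to at most $2h$.
- The remaining $\omega_i$ sum to at most $2^{-L}\sqrt K=1$.

Combining this with (13),

$$
\sum_{i\le\sqrt K}\tilde b_i^{2/3}\lesssim Lh^{2/3}. \tag{16}
$$

**Step 4: Conclusion.** Apply Hölder's inequality to (14), and then use (13) and (16):

$$
L\lesssim\Big(\sum_{i\le\sqrt K}\tilde b_i^{2/3}\Big)^{3/4}\Big(\sum_i\tilde y_i^2\Big)^{1/4}\lesssim L^{3/4}h .
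$$

Thus $h\ge c_1L^{1/4}$ for an absolute constant $c_1\in(0,1]$.

Now take $h=c_1L^{1/4}/2$, which lies in $[1,L]$ for large $d$. Our supposition is then impossible. With probability at least $3/4$, the tuple $u$ is regular, the real and Gaussian experiments coincide, and

$$
F(w_{N+1})-\min F>0.2\,\eta\alpha=0.2\,h\rho .
$$

By averaging, the same probability bound holds in the real experiment for some fixed $O$ and some regular $u$. Since $L\gtrsim\ln(1/\rho)$, the theorem follows. ∎

**Interpretation.** Each of the $L$ dyadic time scales contributes a constant to (14). All scales draw on one privacy budget, the bound on $\sum_i\tilde y_i^2$. A scale with a small share of that budget needs more noise, and the wall limits how much noise it can carry.

### 6.4 How Far the Limitation Can Extend

The factor in Theorem 6.1 cannot be replaced by a power of $N$. We include the following upper bound to calibrate the theorem, and prove it in Appendix A.

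**Proposition 6.5.** *For all $N\ge2$, $d\ge1$, and $\mu>0$, some one-epoch mechanism with a $\mu$-GDP transcript has expected excess risk $O\big(CD(N^{-1/2}+\rho\ln^{3/2}N)\big)$ on every admissible population.*

For constant $\mu$ and $d=\lceil N^{1+a}\rceil$ with fixed $0<a<1$, the best one-epoch risk therefore exceeds (1) by a factor of order between $\ln^{1/4}N$ and $\ln^{3/2}N$.

## 7 Discussion and Future Directions

**The exponent.** We have not determined the correct power of the logarithm. The constants are not optimized, so the theorem is an asymptotic separation and gives no numerical prediction for a particular training run.

**Weaker adversaries.** The theorem assumes a known order and the divergence bound (3). It does not cover guarantees that rely on a secret permutation, or a guarantee stated at only one pair $(\varepsilon,\delta)$ with $\delta>0$.

**Multi-epoch behavior.** Evaluating a record twice cancels its linear term in our instance. Whether any constant number of epochs suffices to attain (1) with visible iterates is not settled by this argument.

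## 8 Conclusion

Training for one epoch in view of a worst-case adversary has a cost in risk that no choice of clipping, aggregation, noise, or update rule removes. In high dimension this cost is an unbounded factor over the optimal private rate, and it is at most polylogarithmic. On the same losses, hiding the iterates or allowing many epochs restores the optimal rate.

## Appendix A: Proof of Proposition 6.5

The construction combines tree noise [21], anytime averaging [22], and the volume preservation familiar from Hamiltonian Monte Carlo. Notation in this appendix is independent of Sections 5 and 6.1–6.3.

**Step 1: The mechanism.** By discarding at most half the records, assume $N=2^J$. Set

$$
\eta=\frac{D}{C(\sqrt N+J^{3/2}\sqrt d/\mu)},\qquad \vartheta=\frac{4\eta C^2J^2}{\mu^2}.
$$

For each dyadic interval $I\subseteq[N]$, let $\eta_I=\eta$ if $I=[N]$, and $\eta_I=\eta/J$ otherwise. Independently draw $\nu_I\sim\mathcal N(0,\vartheta\eta_I\,\mathrm{Id})$ and $w_0\sim\mathcal N(0,(D^2/d)\,\mathrm{Id})$. Define

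$$
y_t=\sum_{I\ni t}\Big(\nu_I-\eta_I\sum_{s\in I,\ s<t}g_s\Big),\qquad w_t=\frac{w_0+y_1+\dots+y_t}{t+1},
$$

and output $w_N$.

**Step 2: Privacy.** Fix $t$. The right siblings of the intervals containing $t$ partition $\{t+1,\dots,N\}$, and there are at most $J$ of them. On each such sibling $I$, the coefficient of $-g_t$ in $y_s$ is a constant $k_I\le2\eta$.

Condition on all randomness except the noise of these siblings. This fixes $g_t$. The transcript with record $t$ present is the same function of $(\nu_I-k_Ig_t)_I$ as the zeroed-out transcript is of $(\nu_I)_I$. After standardization, the shift has squared norm at most $4\eta C^2J^2/\vartheta=\mu^2$. So the transcript is $\mu$-GDP.

**Step 3: An entropy bound.** Let $w^*$ minimize $F$, with $\|w^*\|\le D$. Put $a_{[N]}=w^*$, and $a_I=0$ otherwise. Let $\nu'_I=\nu_I-\eta_I\sum_{t\in I}g_t$. Expanding squares and telescoping within each interval gives

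$$
\sum_t\langle g_t,y_t-w^*\rangle\le\eta C^2N+\sum_I\frac{\|\nu_I-a_I\|^2-\|\nu'_I-a_I\|^2}{2\eta_I}. \tag{17}
$$

Fix the data, and regard each $\nu_I$ as the initial value of a buffer. Each round adds the active buffers to a running sum, and then subtracts a function of that sum from those buffers. Both operations are shears, so they are volume-preserving bijections. The map $(w_0,(\nu_I))\mapsto((N+1)w_N,(\nu_I'))$ therefore preserves differential entropy.

Independent Gaussians maximize entropy for given second moments. Hence

$$
\sum_I\ln\frac{\mathbb E\|\nu'_I-a_I\|^2}{d\vartheta\eta_I}\;\ge\;-\ln\frac{\mathbb E\|(N+1)w_N\|^2}{D^2}\;\ge\;-O(J).
$$

The last step uses $(\mathbb E\|y_t\|^2)^{1/2}\le\sqrt{2d\vartheta\eta}+2\eta CN\lesssim D\sqrt N$. Since $\ln x\le x-1$, the expectation of the right side of (17) is at most

$$
\eta C^2N+\frac{D^2}{2\eta}+O(d\vartheta J)\lesssim CD\big(\sqrt N+J^{3/2}\sqrt d/\mu\big).
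$$

**Step 4: Risk.** We have $t(w_t-w_{t-1})=y_t-w_t$. Convexity therefore gives

$$
(t+1)F(w_t)-tF(w_{t-1})\le F(w^*)+\langle\nabla F(w_t),y_t-w^*\rangle .
$$

Given the noise and the earlier records, $g_t$ has mean $\nabla F(w_t)$. Sum over $t$, take expectations, and use $\mathbb EF(w_0)-F(w^*)\le2CD$. Dividing by $N+1$ proves the proposition. ∎
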